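\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

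\title{Nonexpansive Flows Switched at State-Dependent Rates:\\
Sharp Dimension Thresholds for the Limit Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study piecewise deterministic Markov processes that switch among finitely
many $C^1$ nonexpansive flows on a compact convex subset of $\R^N$. The
continuous component does not jump, and the control acts only on the jump rates
and on the cost. The rates depend on the state; they are positive on the edges
of a strongly connected graph and zero elsewhere. We prove that the discounted
and time-averaged value functions converge uniformly to a common limit if
$N\le3$ and the rates are continuous, or if $N\le5$ and the rates are Lipschitz.
Both bounds are optimal: pointwise convergence can fail for H\"older rates when
$N=4$ and for analytic rates when $N=6$. No dissipativity, bracket or Diophantine
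condition is used. The proof combines an exact synchronization of the flows
modulo a rotation group with a Harnack inequality for long-run values over an
irrational rotation.
\end{abstract}

\section{Introduction}

This paper concerns the long-run control of piecewise deterministic Markov
processes (PDMP) of switch type. Goreac \cite{G} proved that such processes have
a limit value when their dynamics are nonexpansive, and applied this to a model
of phage $\lambda$. His explicit criterion \cite[Sections 3.3--3.4]{G} requires
jump rates that do not depend on the continuous component. In the phage model,
this means that the binding rate of a dimer ignores the dimer concentration.
We ask: \emph{in which dimensions does nonexpansivity of the flows still force a
limit value when the rates depend on the state?}

A switch process is a pair $(\Gamma,X)$. The mode $\Gamma$ takes finitely many
values and selects the vector field followed by $X\in\R^N$. Here $X$ is
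continuous and the controller acts on the rates at which $\Gamma$ jumps. The
Abel and Ces\`aro values are
\[
v^\delta=\inf_u\,\delta\,\E\int_0^\infty e^{-\delta t}h(\Gamma_t,X_t,u_t)\,dt,
\qquad
V_T=\inf_u\frac1T\,\E\int_0^Th(\Gamma_t,X_t,u_t)\,dt,
\]
and we let $\delta\to0$ and $T\to\infty$.

Nonexpansivity was used by Quincampoix and Renault \cite{QR} to obtain limit
values that may depend on the initial state. The method was carried over to
diffusions in \cite{BGQ} and to PDMP in \cite{G}. In the stochastic cases, one
drives two trajectories with the same noise. With state-dependent rates, two
trajectories that remain a small distance apart eventually jump differently,
and this coupling breaks down. For average cost problems under ergodicity
assumptions, see Costa and Dufour \cite{CD}.

For uncontrolled switching, ergodicity is known under uniform dissipativity
\cite{BLMZ1}, under contraction on average \cite{CH}, and under bracket
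conditions at an accessible point \cite{BH,BLMZ2}. A nonexpansive system need not
satisfy any of these.

The closest results without contraction concern a different model: the walk
$z\mapsto z\pm\alpha$ on a torus, with place-dependent probabilities, studied by
Sinai \cite{Si}. On the circle, Conze and Guivarc'h \cite{CG} proved unique
ergodicity for all irrational $\alpha$ under a bounded variation assumption.
Br\'emont \cite{Br} and Chevallier \cite{Ch} found examples of low regularity
with several stationary laws. Czudek \cite{Cz} found an analytic one on the
two-dimensional torus.

In the present paper we answer the question for all $C^1$ nonexpansive flows on
a compact convex set, with irreducible switching. The limit value always exists
up to dimension three for continuous rates, and up to dimension five for
Lipschitz rates (Theorem \ref{T1}). This is our main contribution. Neither bound
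can be improved (Theorem \ref{T2}); here the examples are continuous-time
versions of those in \cite{Br,Ch,Cz}.

There are two difficulties. First, the flows may contract arbitrarily slowly, so
we cannot sum the discrepancies between the rates along two trajectories. We show
instead that, on the recurrent part of the system, suitable switching times make
all trajectories meet \emph{exactly}, up to a rotation. In dimension at most
five, this leads either to a Doeblin condition or to a controlled walk over an
irrational rotation of the circle. Second, this walk has unbounded jumps and
arbitrary measurable controls, so the quasi-invariant measures of \cite{CG} are
not available. We prove a Harnack inequality: for nonnegative costs, the largest
long-run value is at most a fixed multiple of the smallest. A change of cost then
shows that the two are equal.

The paper is organized as follows. Section \ref{S2} describes the model and
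Section \ref{S3} states the results. Section \ref{S4} treats a mass-action
version of the phage model and discusses the assumptions. Sections \ref{S5} and
\ref{S6} prove the two theorems. The Appendix contains two lemmas on finite
chains.

\section{Preliminaries}\label{S2}

\subsection{Notations}

The set of modes $\M$ is finite, the control space $\UU$ is a compact metric
space, and $\K\subset\R^N$ is compact and convex. The norm on $\R^N$ is
Euclidean. For a bounded function $\varphi$, we write
$\varphi_{\max}=\sup|\varphi|$ and $\osc\varphi=\sup\varphi-\inf\varphi$. The
distance on $\R/\Z$ is written $|z-z'|$.

\subsection{Construction of the Controlled Switch Process}

For each $\gamma\in\M$, let $f_\gamma$ be a $C^1$ vector field on a neighborhood
of $\K$. After a cut-off, we regard it as compactly supported in $\R^N$, with flow
$\Phi^\gamma_t$. The rates $\lambda_{\gamma\theta}:\K\times\UU\to\R_+$, for
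$\gamma\ne\theta$, and the cost $h:\M\times\K\times\UU\to\R$ are continuous. We
assume that $\K$ is invariant: $\Phi^\gamma_t(\K)\subset\K$ for all $\gamma$ and
all $t\ge0$.

An admissible control is a $\UU$-valued process $u$ that is predictable for the
filtration of the mode. Under $u$, the state solves $\dot X_t=f_{\Gamma_t}(X_t)$
and the mode jumps to $\theta$ with intensity
$\lambda_{\Gamma_{t-}\theta}(X_t,u_t)$. A \emph{stationary feedback} is a control
$u_t=u(\Gamma_{t-},X_t)$ with $u$ Borel.

\subsection{Definitions}

For an initial condition $(\gamma,x)\in\M\times\K$, let
\[
J_T(\gamma,x,u)=\frac1T\,\E\int_0^Th(\Gamma_t,X_t,u_t)\,dt .
\]
By Fubini's theorem, the two value functions are
\begin{equation}\label{abel}
V_T=\inf_uJ_T(\cdot,u),\qquad
v^\delta=\inf_u\int_0^\infty\delta^2Te^{-\delta T}J_T(\cdot,u)\,dT .
\end{equation}

Let $\cS$ be the semigroup of maps $\K\to\K$ generated by the $\Phi^\gamma_t$,
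$t\geq 0$, and let $\overline\cS$ be its closure for uniform convergence.

\begin{definition}
The \emph{rigid dimension} $d$ is the least dimension of the affine hull of
$s(\K)$, for $s\in\overline\cS$. In particular, $d\le N$.
\end{definition}

\section{Assumptions and Main Results}\label{S3}

\subsection{Nonexpansivity and Irreducibility}

\begin{condition}\label{Cond}
(i) $\langle f_\gamma(x)-f_\gamma(y),x-y\rangle\le0$ for all $\gamma\in\M$ and
$x,y\in\K$.

(ii) There is a strongly connected directed graph on $\M$ such that
$\lambda_{\gamma\theta}>0$ on $\K\times\UU$ if $(\gamma,\theta)$ is an edge, and
$\lambda_{\gamma\theta}\equiv0$ otherwise.
\end{condition}

By (i), every element of $\overline\cS$ is nonexpansive, that is, $1$-Lipschitz.

\subsection{First Main Result (Existence of the Limit Value)}

\begin{theorem}\label{T1}
In the setting of Section \ref{S2}, assume Condition \ref{Cond} and one of the
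following:
\begin{itemize}
\item[(a)] $d\le3$ (for instance, $N\le3$);
\item[(b)] $d\le5$ (for instance, $N\le5$) and the rates are Lipschitz in $x$,
uniformly in $u$.
\end{itemize}
Then $V_T$ and $v^\delta$ converge uniformly on $\M\times\K$ to the same
continuous function $v^*$. Moreover, for each $\varepsilon>0$ there are a
stationary feedback $u$ and a time $T_\varepsilon$ such that
$J_T(\cdot,u)\le v^*+\varepsilon$ on $\M\times\K$ for all $T\ge T_\varepsilon$.
\end{theorem}

The last assertion gives $v^*=\inf_u\limsup_TJ_T(\cdot,u)$. It also shows that
the theorem holds, with the same limit, for the piecewise open-loop policies of
\cite{G}, since these include the stationary feedbacks. The limit need not be
constant: for rotations of a ball and $h=|x|$, it is $|x|$.

\subsection{Second Main Result (Optimality of the Thresholds)}

Identify $\R^{2n}$ with $\mathbb C^n$. Let $\K$ be the closed unit polydisc and
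$\Sigma_n=\{|z_1|=\dots=|z_n|=1\}$. For $\omega\in\R^n$, a continuous function
$b$ and a constant $\lambda_0>\max_\K|b|$, consider the uncontrolled system
\begin{equation}\label{tel}
\M=\{+,-\},\quad f_\pm(z)=\pm(i\omega_1z_1,\dots,i\omega_nz_n),\quad
\lambda_{+-}=\lambda_0+b,\quad\lambda_{-+}=\lambda_0-b .
\end{equation}
It satisfies Condition \ref{Cond}, with $d=N=2n$.

\begin{theorem}\label{T2}
(a) For $N=4$, there are a system (\ref{tel}), with $b$ H\"older of every
exponent less than $1$, and a polynomial cost, such that neither $V_T$ nor
$v^\delta$ converges at any point of a residual subset of $\M\times\Sigma_2$.

(b) For $N=6$ and each $\varepsilon\in(0,1)$, there is a system (\ref{tel}), with
$\lambda_0=1$, $b$ real-analytic on $\R^6$ and $|b|\le\varepsilon$ on $\K$, such
that for $h=\operatorname{Re}z_1$,
\[
\liminf_{T\to\infty}V_T\le-1+\varepsilon,\qquad
\limsup_{T\to\infty}V_T\ge1-\varepsilon
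\]
on a residual subset of $\M\times\Sigma_3$. The same holds for $v^\delta$ as
$\delta\to0$.
\end{theorem}

Adding motionless coordinates gives examples in all higher dimensions. For
$b=0$, the limit exists by \cite{G}.

\section{Example of Application}\label{S4}

\subsection{Phage $\lambda$ with Mass-Action Binding}

As in \cite[Section 4]{G}, the promoter has four states $D$, $DX_2$, $DX_2^*$ and
$DX_2X_2$, with transitions
$DX_2^*\rightleftarrows D\rightleftarrows DX_2\rightleftarrows DX_2X_2$. Let
$x_1$ and $x_2$ be the repressor and dimer concentrations. Binding now occurs at
the rates $k_i(u+u_0)x_2$ and unbinding at the rates $k_{-i}(u+u_0)$, where
$u\in[0,1]$ and all constants are positive. We neglect the change of
concentration due to a single binding and model transcription by a production
rate $r_\gamma$:
\[
f_\gamma(x)=\bigl(r_\gamma-x_1-2x_1^2+2x_2,\ x_1^2-x_2\bigr),\qquad
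0<r_-\le r_\gamma\le r_+\le2 .
\]
Checking signs on the four sides shows that $\K=[r_-,r_+]\times[r_-^2,r_+^2]$ is
invariant. With $s=x_1+y_1\in[0,4]$ and $\xi=x-y$,
\[
\langle f_\gamma(x)-f_\gamma(y),\xi\rangle
=-(1+2s)\xi_1^2+(2+s)\xi_1\xi_2-\xi_2^2\le0,
\]
because the discriminant is $s(s-4)$. Theorem \ref{T1} therefore applies to every
continuous cost.

\subsection{Some Considerations on the Assumptions}

Positivity of the rates is needed even for $N=1$. Take $\K=[0,1]$, $f=0$,
$\lambda_{01}=\lambda_{10}=x$ and $h=\gamma$. Then $V_T(0,x)$ tends to the
discontinuous function $\frac12\mathbf 1_{x>0}$.

Nor can we allow all the controlled nonexpansive jumps of \cite{G}. Take
$\M=\{0,+,-\}$, $\K=[0,2]\times[0,1]$, $\UU=[0,1]$, $f=0$,
$\lambda_{0\pm}=2\pm(x_1-1)$ and $\lambda_{\pm0}=1$. At a jump $0\to\pm$, move $x$
to $((1-u^2)x_1,\Pi(x_2\pm u))$, where $\Pi$ is the projection onto $[0,1]$. Let
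$h=-x_1(1+x_2^2)$. If $x_1\le1$, then $h(X)$ is a submartingale, because
$(1-u^2)(1+x_2^2+u^2)\le1+x_2^2$. Thus $V_T(0,(1,0))=-1$. If $x_1>1$, a small
constant $u$ brings $x_2$ to $1$ in $O(1/u)$ jumps with high probability, while
$x_1$ decreases by $O(u)$. Using $u=0$ afterwards gives
$\limsup_TV_T(0,(x_1,0))\le-2x_1$. The continuous functions $V_T$ therefore do not
converge uniformly.

We do not know whether Theorem \ref{T1} extends to vector fields that depend on
the control. Such fields are allowed in \cite{G}, whose result is therefore not
contained in ours.

\section{Proof of the First Main Result (Theorem \ref{T1})}\label{S5}

We pass to discrete time (Step 1) and describe the recurrent part of the dynamics
(Steps 2 and 3). We then show that the long-run value is constant on each
recurrent class (Steps 4 and 5). Step 6 treats arbitrary initial states.

\subsection{Step 1: Reduction to Discrete Time}

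Let $E(\gamma)$ consist of $\gamma$ and its successors in the graph. Fix
$\Lambda>\max\sum_{\theta\neq\gamma}\lambda_{\gamma\theta}$, and set
$Q_{\gamma\theta}=\lambda_{\gamma\theta}/\Lambda$ and
$Q_{\gamma\gamma}=1-\sum_{\theta\ne\gamma}Q_{\gamma\theta}$. We realize the
process by redrawing the mode according to $Q$ at the times $T_0<T_1<\cdots$ of a
Poisson process of rate $\Lambda$. Then $Z_n=(\Gamma_{T_n-},X_{T_n})$ is a
controlled chain, with controls $u_n=u_{T_n}$ and kernel
\[
P^u\varphi(\gamma,x)=\sum_{\theta\in E(\gamma)}Q_{\gamma\theta}(x,u)
\int_0^\infty\varphi(\theta,\Phi^\theta_tx)\,\Lambda e^{-\Lambda t}dt .
\]
The compensation formula gives $\Lambda TJ_T=\E\sum_{T_i\le T}h(Z_i,u_i)$. The
number of terms has mean and variance $\Lambda T$. Hence, uniformly in the control
and the initial condition,
\begin{equation}\label{disc}
J_T=\frac1n\,\E\sum_{i<n}h(Z_i,u_i)+O(T^{-1/2}),\qquad n=\lceil\Lambda T\rceil .
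\end{equation}

A \emph{strategy} for the chain may be randomized and depend on the past. Let
\[
\cT\varphi=\min_{u\in\UU}\,[h(\cdot,u)+P^u\varphi],\qquad W_n=\cT^n0 .
\]
By dynamic programming, the continuous function $W_n$ is the least expected cost
of $n$ steps, and it is attained by a Borel Markov strategy. The operator $\cT$ is
monotone and commutes with the addition of constants. Therefore, for $b\in\R$,
\begin{equation}\label{corr}
\begin{array}{lll}
\psi=\max_{0\le i<n}(W_i-ib)&\text{satisfies }\cT\psi\ge\psi+b&\text{wherever }W_n\ge nb,\\[2pt]
\psi=\min_{0\le i<n}(W_i-ib)&\text{satisfies }\cT\psi\le\psi+b&\text{wherever }W_n\le nb.
\end{array}
\end{equation}

Choose $\kappa_0>0$ such that $Q_{\gamma\theta}\ge2\kappa_0$ for
$\theta\in E(\gamma)$. We split each step in two cases. With probability
$\kappa_0$ the step is \emph{free}, and the new mode is uniform in $E(\gamma)$.
With probability
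\[
\widetilde Q_{\gamma\theta}(x,u)=Q_{\gamma\theta}(x,u)-\kappa_0/|E(\gamma)|\ge\kappa_0
\]
it is not free and the new mode is $\theta\in E(\gamma)$. Let $P_0$ be the kernel
of a free step. Under any strategy, the next $k$ steps are all free with
probability $\kappa_0^k$, and their conditional kernel is then $P_0^k$.

\subsection{Step 2: The Rigid Core}

The semigroup $\overline\cS$ is compact by the Arzel\`a--Ascoli theorem. It is
connected, since durations can be shrunk to zero. We use a classical fact
\cite{Nu}: a compact topological semigroup $\overline\cS$ contains an idempotent
$e$ such that $e\overline\cS e$ is a group with identity $e$.

The set $C=e(\K)$ is the fixed point set of a nonexpansive map of $\K$, so it is
compact and convex. For $s\in\overline\cS$, the map $ese$ has a nonexpansive
inverse on $C$. Thus $s|_C$ is an isometry, and hence affine. It follows that
$\dim C=d$. Identify the affine hull of $C$ with $\R^d$, with origin at the
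barycenter of $C$. The restrictions to $C$ of the elements of $e\overline\cS e$
then form a compact connected group $G\subset SO(d)$ that preserves $C$. Let $\fg$
be its Lie algebra.

Let $\A$ be the space of affine maps $\R^d\to\R^N$, with the inner product of
$L^2(C)$, and let
\[
\LL=\{s|_C:s\in\overline\cS\}\subset\A .
\]
The group $G$ acts orthogonally on $\A$ by $\ell g=\ell\circ g$. It preserves the
compact set $\LL$ and acts freely on it. We write $\ell\xi$ for the infinitesimal
action of $\xi\in\fg$.

Let $F_\gamma(\ell)$ be the orthogonal projection of $f_\gamma\circ\ell\in L^2(C)$
onto $\A$. This is a bounded $C^1$ vector field on $\A$ that commutes with $G$. If
$\ell\in\LL$, the curve $t\mapsto\Phi^\gamma_t\circ\ell$, $t\ge0$, stays in $\LL$.
Its derivative is therefore affine, so it is an integral curve of $F_\gamma$. We
keep the notation $\Phi^\gamma_t$ for the flow of $F_\gamma$. For $t\geq0$, it is
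nonexpansive on $\LL$.

\begin{lemma}\label{Lmin}
For each $\ell\in\LL$, the orbit $\cS\ell$ is dense in $\LL$. For each
neighborhood of $\ell G$, some element of $\cS$ maps $\LL$ into it.
\end{lemma}

\begin{proof}
Write $\ell=s|_C$. For $s'\in\overline\cS$, the element $s'(ese)^{-1}e$ of
$\overline\cS$ maps $\ell$ to $s'|_C$. The element $se$ maps $s'|_C$ to
$\ell\circ(es'e)|_C\in\ell G$. It remains to approximate these elements
uniformly by elements of $\cS$.
\end{proof}

Fix $\bar x\in C$. We lift the chain to $Y=\M\times\LL$ by evaluating $Q$ and $h$
at $\ell(\bar x)$. Its value functions are $W_n(\gamma,\ell(\bar x))$, and we use
the notation of Step 1 for it. By super- and subadditivity, the limits
\[
\underline w=\lim_n\frac1n\min_YW_n,\qquad\overline w=\lim_n\frac1n\max_YW_n
\]
exist. Steps 3 to 5 prove the following.

\begin{proposition}\label{Pconst}
Under the assumptions of Theorem \ref{T1}, $\underline w=\overline w$ for every
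$\bar x\in C$.
\end{proposition}

\subsection{Step 3: Exact Synchronization up to a Rotation}

Fix a closed walk $\gamma_0,\gamma_1,\dots,\gamma_M=\gamma_0$ through all the
modes, with $\gamma_{i+1}\in E(\gamma_i)$, and extend it periodically. A
\emph{schedule} is a vector $t\in[0,\infty)^k$, where $k$ is a multiple of $M$. Set
\[
\Psi_t=\Phi^{\gamma_k}_{t_k}\circ\dots\circ\Phi^{\gamma_1}_{t_1}.
\]
Every element of $\cS$ has this form. A set of schedules is \emph{bounded} if its
elements have a common length and bounded entries.

For $\ell\in\LL$, let $D(t,\ell)\subset\A$ be the range of $\partial_t\Psi_t(\ell)$.
Let $r$ and $r'$ be the maxima, over all pairs $(t,\ell)$, of
\[
\dim D(t,\ell)\quad\text{and}\quad\dim\bigl(D(t,\ell)+\Psi_t(\ell)\fg\bigr).
\]
The second number is the rank of $(t,g)\mapsto\Psi_t(\ell)g$, at any $g\in G$. A
pair is \emph{regular} if it attains both maxima. For a concatenation $(t,t')$,
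\begin{equation}\label{concat}
D((t,t'),\ell)=d\Psi_{t'}\bigl(D(t,\ell)\bigr)+D(t',\Psi_t\ell),\qquad
d\Psi_{t'}(\ell'\xi)=\Psi_{t'}(\ell')\xi .
\end{equation}
So both ranks of a concatenation are at least those of either part. Each maximum
is attained on a relatively open set of pairs. By Lemma \ref{Lmin}, every pair can
thus be extended to a regular one. In particular, every $\ell\in\LL$ belongs to a
regular pair whose schedule has positive entries.

A \emph{$G$-curve} is a curve $s\mapsto\Psi_{t(s)}(\ell')g(s)$, where $\ell'\in\LL$
and $t(\cdot)$, $g(\cdot)$ are $C^1$ paths of schedules and of elements of $G$. It
is a \emph{switching curve} if $g\equiv1$. The next lemma uses maximal rank as in
the orbit theorem \cite{Su}, and varies the switching times as in \cite{BH,BLMZ2}.

\begin{lemma}\label{Lint}
Let $(t^*,\ell_*)$ be regular, with $t^*\in(0,\infty)^k$. Then $\ell_*$ has a
neighborhood $\cU$ in $\A$ with the following properties.

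(i) There are $C^1$ maps $\hat t:\cU\to(0,\infty)^k$ and $\hat g:\cU\to G$ such that
$\Psi_{\hat t(\ell)}(\ell)\hat g(\ell)$ is constant along each $G$-curve in $\cU$.

(ii) There are $\kappa>0$ and a probability measure $m$, carried by the points
$\Psi_t(\ell_*)$ with $t$ a schedule and $|t-t^*|\le1$, such that the following
holds. If $\ell$ is joined to $\ell_*$ by a switching curve in $\cU$, and $t$ has
$k$ independent exponential entries of rate $\Lambda$, then the law of
$\Psi_t(\ell)$ is at least $\kappa m$.
\end{lemma}

\begin{proof}
For (i), let $n=r'$ and let $\zeta$ stand for $(t,g)$, in coordinates near
$(t^*,1)$. For (ii), let $n=r$ and $\zeta=t$, and freeze all group elements at $1$.
Put $\Xi(\zeta,\ell)=\Psi_t(\ell)g$. Split the coordinates as $\zeta=(a,a')$, with
$a\in\R^n$, so that $\partial_a\Xi$ is injective at the base point. Choose a linear
map $\pi:\A\to\R^n$ such that $\pi\partial_a\Xi$ is invertible there.

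The implicit function theorem gives a $C^1$ solution $a(b,a',\ell)$ of
$\pi\Xi(a,a',\ell)=b$ on a product of small balls $B\times B'\times\cU$. On this
product we may assume that $t$ has positive entries, $|t-t^*|\le1$, and
$\pi\partial_a\Xi$ is bounded and invertible. Set
\[
I(b,a',\ell)=\Xi(a(b,a',\ell),a',\ell).
\]

Fix $b$, a $C^1$ path $a'(s)$ in $B'$, and a curve
$\ell(s)=\Psi_{t'(s)}(\ell')g'(s)$ in $\cU$. Then
\[
I(b,a'(s),\ell(s))=\Psi_{(t'(s),t(s))}(\ell')\,g'(s)g(s)
\]
for some $C^1$ paths $t(s)$ and $g(s)$. The derivative in $s$ lies in the range of
the differential of $(t',t,g)\mapsto\Psi_{(t',t)}(\ell')g$. This range has
dimension at most $n$ and contains the range of $\partial_a\Xi$. The two ranges are
thus equal, and $\pi$ is injective on them. Since $\pi I=b$, the derivative
vanishes.

Fixing $b$ and $a'$ proves (i). In case (ii), we have shown that $I(b,a',\ell)$
depends only on $b$, for the points $\ell$ considered. Let $m$ be the image of the
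uniform law on $B$ under this function. For each $a'\in B'$, change variables from
$a$ to $b$. The exponential density and the Jacobian
$|\det\pi\partial_a\Xi|^{-1}$ are bounded below, so integration over $B'$ proves (ii).
\end{proof}

\begin{proposition}\label{Psync}
There are a point $o\in\LL$ and $C^1$ maps $\sigma$ and $\rho$, defined near $\LL$,
such that $\sigma(\ell)$ is a schedule of fixed length with positive entries,
$\rho(\ell)\in G$, and
\[
\Psi_{\sigma(\ell)}(\ell)=o\rho(\ell),\qquad\rho(\ell g)=\rho(\ell)g
\qquad(\ell\in\LL,\ g\in G).
\]
\end{proposition}

\begin{proof}
Take $\ell_*$ and $\cU$ as in Lemma \ref{Lint}. On a thin tube around the compact
submanifold $\ell_*G$, the point of $\ell_*G$ nearest to $\ell$ is $\ell_*n(\ell)$,
where $n$ is smooth, $n(\ell g)=n(\ell)g$ and $\ell\,n(\ell)^{-1}\in\cU$. By Lemma
\ref{Lmin}, there is a schedule $t^0$ with positive entries such that
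$\Psi_{t^0}(\LL)$ lies in the tube. The map
\[
j(\ell)=\Psi_{t^0}(\ell)\,n(\Psi_{t^0}\ell)^{-1}
\]
is $G$-invariant. It sends each curve $s\mapsto\Phi^\gamma_s\ell$, with
$\ell\in\LL$ and $s\ge0$, to a $G$-curve in $\cU$. Hence
$\Psi_{\hat t(j(\ell))}(j(\ell))\,\hat g(j(\ell))$ is constant on each orbit
$\cS\ell$. By density, it equals a constant $o$ on $\LL$. Take
$\sigma(\ell)=(t^0,\hat t(j(\ell)))$ and
$\rho(\ell)=\hat g(j(\ell))^{-1}n(\Psi_{t^0}\ell)$.
\end{proof}

We next determine which rotations can be produced by switching.

\begin{lemma}\label{LH}
There is a dense connected Lie subgroup $H$ of $G$, with Lie algebra $\fh$, such
that:

(i) along trajectories in $\LL$, one has $\rho^{-1}\dot\rho\in\fh$; moreover,
$\rho(o)\in H$;

(ii) there are $g_0\in H$ and a neighborhood $\cN$ of $1$ in the Lie group $H$ such
that, for each $n$, all points of $o\,g_0^n\cN^n\rho(\ell)$ are reached from
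$\ell\in\LL$ by a bounded set of schedules that does not depend on $\ell$;

(iii) if $d\le3$, then $H=G$; if $d\le5$, then either $H=G$, or $G$ is a
two-dimensional torus and $H$ is a dense line in it.
\end{lemma}

\begin{proof}
Let $\fh(t,\ell)=\{\xi\in\fg:\Psi_t(\ell)\xi\in D(t,\ell)\}$. For all regular pairs,
this space has dimension $r+\dim\fg-r'$. By (\ref{concat}), the space of a
concatenation contains the spaces of both parts.

Fix a regular pair $(t^0,\ell_0)$ and let $\fh=\fh(t^0,\ell_0)$. Comparing
dimensions, $\fh(t,\ell)=\fh$ for all regular pairs with
$\ell\in\cS\Psi_{t^0}(\ell_0)$. This set is dense in $\LL$, and $D$ is continuous
near regular pairs. So $\fh(t,\ell)=\fh$ for all regular pairs, and
$\fh(t,\ell)\subset\fh$ for all pairs. Since $\fh(t,\ell g)=g^{-1}\fh(t,\ell)g$, the
space $\fh$ is an ideal. Let $H$ be the corresponding connected subgroup.

(i) If $\ell_s=\Phi^\gamma_s\ell$, then $o\rho(\ell_s)=\Psi_{\sigma(\ell_s)}(\ell_s)$
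is a switching curve. Its velocity is $(o\rho)(\rho^{-1}\dot\rho)$, so
$\rho^{-1}\dot\rho\in\fh$. Thus $\rho(\cS\ell)\subset\rho(\ell)H$. As $\cS\ell$ is
dense and $\rho(\LL)=G$, the subgroup $H$ is dense. Also, $og\in\cS o$ implies
$g\in H$. This applies to $g=\rho(o)$.

(ii) Take a regular pair $(t^*,o)$ with positive entries and append the schedule
given by $\sigma$. We get a regular pair $(t,o)$ with positive entries and
$\Psi_t(o)=og_0$, where $g_0\in H$. By the constant rank theorem, the endpoints of
nearby schedules form a $C^1$ submanifold. The linear fields $\ell\mapsto\ell\xi$,
$\xi\in\fh$, are tangent to it. It therefore contains $og_0\cN$, where $\cN$ is the
exponential of a small ball of $\fh$ for an $\operatorname{Ad}(G)$-invariant norm.
By equivariance, the same schedules lead from any $og$ to all points of
$og_0\cN g$. Start with $\sigma(\ell)$ and iterate, using that $\cN$ is invariant
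under conjugation.

(iii) Let $\fa$ be the orthogonal complement of $\fh$ in $\fg$. It is an ideal and
commutes with $\fh$. Since $H$ is dense, $\fa$ is central. Abelian subalgebras of
$\mathfrak{so}(d)$ have dimension at most $\lfloor d/2\rfloor$, so
\[
\operatorname{rank}\fh+\dim\fa\le\lfloor d/2\rfloor .
\]
Suppose $H\ne G$. Then $\fa\ne0$, and $\fh\ne0$ by density, so $d\ge4$. If $d\le5$,
then $\dim\fa=1$ and $\fh$ is isomorphic to $\R$ or $\mathfrak{su}(2)$. In the
second case $H$ would be compact, and hence equal to $G$. So $\fg$ is abelian of
dimension two.
\end{proof}

\subsection{Step 4: Minorization}

Apply Lemma \ref{Lint}(ii) with $\ell_*=o$. For $g\in G$, let $m_g$ be the law on $Y$
of $(\gamma_0,\ell g)$, where $\ell$ has law $m$.

\begin{lemma}\label{Lminor}
For each bounded set of schedules there are $k\ge1$ and $\kappa_1>0$ such that
$P_0^k((\gamma,\ell),\cdot)\ge\kappa_1m_g$ for all $\gamma$, whenever
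$\Psi_t(\ell)=og$ for some $t$ in this set.
\end{lemma}

\begin{proof}
By equivariance, assume $g=1$. Require the chain to go from $\gamma$ to $\gamma_0$
in $|\M|$ steps of duration at most $\eta$, and then to follow the closed walk with
durations in $[t_i,t_i+\eta]$. For fixed $\eta>0$, the probability of this event is
bounded below. Interpolating linearly between these durations and $(0,t)$ gives a
switching curve from the endpoint to $o$. The fields are bounded and the flows are
nonexpansive on $\LL$, so this curve stays within $O(\eta)$ of $o$. For small
$\eta$ it lies in $\cU$, and Lemma \ref{Lint}(ii) applies to the following steps.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pconst} when $H=G$]
Here $\cN^n=G$ for some $n$. By Lemmas \ref{LH}(ii) and \ref{Lminor}, the law of
$Z_k$ is at least $\kappa_0^k\kappa_1m_1$, for all strategies and initial states in
$Y$. Hence, on $Y$,
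\[
\osc W_{n+k}\le k\osc h+(1-\kappa_0^k\kappa_1)\osc W_n .
\]
So $\osc W_n$ is bounded and $\underline w=\overline w$.
\end{proof}

\subsection{Step 5: A Harnack Inequality over an Irrational Rotation}

We now assume $H\neq G$. By Lemma \ref{LH}(iii), we are in case (b) of Theorem
\ref{T1}, so the rates are Lipschitz. We may write $G=\R^2/\Z^2$ and $H=\R\omega$,
with $\omega=(\alpha,1)$ and $\alpha$ irrational. In this step, $h$ may be any
continuous function on $Y\times\UU$.

\begin{proposition}\label{PHar}
There is a constant $A$, independent of $h$, such that
$\overline w\le A\,\underline w$ whenever $h\ge0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pconst} when $H\ne G$]
Let $b=\min_YW_n/n$ and take $\psi$ from the first line of (\ref{corr}). The cost
$h+P^u\psi-\psi-b$ is continuous and nonnegative. By telescoping, its long-run
values are $\underline w-b$ and $\overline w-b$. Thus
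$\overline w-b\le A(\underline w-b)$. As $n\to\infty$, $b$ tends to $\underline w$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PHar}]
We reduce the chain to a walk on the circle. We then compare this walk with a
finite chain on $\Z/q\Z$, for $q$ a denominator of the continued fraction of
$\alpha$. Named constants do not depend on $h$ or $q$.

\medskip\noindent\underline{Part 1. Regeneration.}
The map $s\mapsto s\omega$ is injective. By Lemma \ref{LH}(i), each trajectory
therefore has a real \emph{phase} $S_t$, defined up to an additive constant, such
that
\[
\rho(\ell_t)=\rho(\ell_0)+(S_t-S_0)\omega,\qquad|\dot S_t|\le c_0
\]
for some $c_0>0$. For $z\in\R/\Z$, write $m_z$ for $m_{(z,0)}$, and $y+z$ for the
translate of $y\in Y$ by $(z,0)$. Since $\rho(o)\in H$, there is $c_1$ such that
$\rho\in(z,0)+[-c_1,c_1]\omega$ holds $m_z$-almost surely.

Write $g_0=s_0\omega$. Reversing the coordinates on $G$ if necessary, assume
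$s_0\ge0$. For large $n$, the set $g_0^n\cN^n$ contains $\Delta\omega$ for some
interval
\[
\Delta=[s_1,\,s_1+2c_1+2],\qquad s_1\ge c_1+1 .
\]
For $y=(\gamma,\ell)$, let $\mathcal Z(y)=\{z:(z,0)\in\rho(\ell)+\Delta\omega\}$. This
set is nonempty and has at most $2c_1+3$ points. Lemmas \ref{LH}(ii) and
\ref{Lminor} give $P_0^k(y,\cdot)\ge\kappa_1m_z$ for all $z\in\mathcal Z(y)$.

We use Nummelin's splitting \cite{Num}. For $y$ with $0\in\mathcal Z(y)$, let
$\varphi(y,\cdot)\in[0,1]$ be a jointly Borel density of $\kappa_1m_0$ with respect to
$P_0^k(y,\cdot)$. Group the steps in blocks of length $k$. Suppose that a block
consists of free steps and leads from $y$ to $y'$. Using extra randomness, declare
at most one \emph{regeneration}, choosing the point $z\in\mathcal Z(y)$ with
probability $\varphi(y-z,y'-z)/(2c_1+3)$. Put $p=\kappa_0^k\kappa_1/(2c_1+3)$. Given
the past at the start $y$ of a block, and under any strategy,
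\begin{equation}\label{regen}
\PP(\text{regeneration at }z,\ y'\in\cdot\,)=p\,m_z\qquad(z\in\mathcal Z(y)).
\end{equation}

Give a regeneration at $z$ any integer \emph{label} $j_0$, and normalize the phase
by $\rho(\ell_t)=(z,0)+(S_t-j_0)\omega$. Later regenerations occur at points
$z+(j-j_0)\alpha$, $j\in\Z$, which we label $j$. The labels available to a block
starting at phase $S$ are the integers in $S+\Delta$. At a regeneration with label
$j$, the phase satisfies $|S-j|\le c_1$. In particular, a regenerating block raises
the phase by at least $1$.

\medskip\noindent\underline{Part 2. Cycles.}
A \emph{cycle} runs from one regeneration to the next. A \emph{cycle policy} is a
sequence $a=(a^{(i)})_{i\ge0}$ of Borel maps $Y\to\UU$. At step $i$ of a cycle
started at $z$, it uses the control $a^{(i)}(y-z)$ in state $y$. Let $\PP_{z,a}$ be
the law of the cycle translated by $-z$. Let $\nu$ be its number of steps, $J$ its
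increment of label, and $R(z,a)\ge0$ its expected cost.

Choose an integer $J_*\ge1$ with $J_*,J_*+1\in[s_1+c_1,s_1+c_1+2]$. Both increments
are available in the first block of every cycle. By (\ref{regen}), there is
$\beta>0$ such that
\begin{equation}\label{C1}
\PP_{z,a}(J=J_*)\ge p,\qquad\PP_{z,a}(J=J_*+1)\ge p,\qquad\E_{z,a}e^{\beta\nu}\le2 .
\end{equation}

A translated cycle is described by its initial state, its durations, its modes,
the marks of its free steps and its final declaration. The controls are functions
of these data that do not involve $z$. The only factors of $\PP_{z,a}$ that depend
on $z$ are the probabilities $\widetilde Q$ of the steps that are not free. They
are Lipschitz in $z$ and at least $\kappa_0$. Hence, for some $c_2>0$,
\begin{equation}\label{C2}
d\PP_{z',a}/d\PP_{z,a}\le\exp(c_2|z-z'|\nu).
\end{equation}
By (\ref{C1}), (\ref{C2}) and the uniform continuity of $h$, the functions
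$R(\cdot,a)$ are uniformly bounded and equicontinuous.

A \emph{rule} selects each cycle policy as a function of the regeneration times and
points observed so far. In what follows, conditioning at a regeneration refers to
this information only. By (\ref{regen}), the state at a regeneration at $z$ then
has conditional law $m_z$, and the next cycle has law $\PP_{z,a}$.

We claim that there is $p_1>0$ with the following property, for all large $q$.
\begin{quote}
$(*)$ For every rule, current label $j$ and class $i\in\Z/q\Z$, with conditional
probability at least $p_1$ a later label belongs to $i$ before the labels leave
$[j-2q,j+2q]$.
\end{quote}
Let $\bar s$ be the midpoint of $\Delta$, and let $t_*$ be the first time at which
$S_t+\bar s\in i+q\Z$. The phase is continuous, so it moves by at most $q$ before
$t_*$. This time is almost surely finite, since each block raises the phase by at
least $1$ with probability at least $p$. With a fixed positive probability, there
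are $k$ Poisson times in $(t_*,t_*+1/c_0]$. In that case some block starts in this
interval, and the label $S_{t_*}+\bar s$ is available to the first such block. That
block regenerates with this label with probability $p$. Up to then, all labels are
within $q+2c_1+1+\bar s\le2q$ of $j$. This proves $(*)$.

\medskip\noindent\underline{Part 3. Two finite problems.}
Let $\alpha_q$ be a convergent of $\alpha$ with large denominator $q$, so that
$|\alpha-\alpha_q|<q^{-2}$. For $i\in\Z/q\Z$, let
$I_i=\{z:|z-i\alpha_q|\le5/q\}$. Lemma \ref{LA} gives a number $\chi^-\ge0$ and a
function $b^-$ on $\Z/q\Z$ such that
\begin{equation}\label{Em}
b^-(i)+\chi^-=\inf_{z\in I_i,\ a}\bigl[R(z,a)+\E_{z,a}b^-(i+J)\bigr].
\end{equation}
Choose $(z_i^-,a_i)$ attaining the infimum up to $1/q$. The same lemma gives
$\chi^+\ge0$ and $b^+$ such that
\begin{equation}\label{Ep}
b^+(i)+\chi^+=\sup_{z\in I_i}\bigl[R(z,a_i)+\E_{z,a_i}b^+(i+J)\bigr].
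\end{equation}
Choose $z_i^+$ attaining the supremum up to $1/q$.

Let $\pi^\pm$ be the invariant law of the chain $i\to i+J$ under
$\PP_{z_i^\pm,a_i}$. Integrating (\ref{Em}) and (\ref{Ep}) gives
\[
\sum_i\pi_i^-R(z_i^-,a_i)\le\chi^-+\frac1q,\qquad
\chi^+\le\sum_i\pi_i^+R(z_i^+,a_i)+\frac1q .
\]
We have $|z_i^+-z_i^-|\le10/q$. By (\ref{C2}) and Lemma \ref{LB},
$\pi^+\le A_1\pi^-$ with $A_1=(2/p)^{20c_2/\beta}$. Since $R$ is nonnegative and
equicontinuous,
\begin{equation}\label{chi}
\chi^+\le A_1\chi^-+o(1)\qquad(q\to\infty).
\end{equation}

\medskip\noindent\underline{Part 4. One window.}
Start at a regeneration at $z$, and choose its label $j_0$ so that
$|z-j_0\alpha_q|\le1/q$. Let $j_n$ be the successive labels and $R_n$ the
conditional expected costs of the cycles. Let $\tau$ be the first $n$ with
$|j_n-j_0|>4q$. The cycles $n<\tau$ form a \emph{window}. For $n<\tau$, the
regeneration point $z+(j_n-j_0)\alpha$ lies in $I_{j_n}$. By (\ref{C1}), the
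expected remaining length of a window is always bounded by a function of $q$.

Put $\mathcal C=\E\sum_{n<\tau}R_n$ and $A_2=1+p_1^{-2}$. We claim that
\begin{equation}\label{win}
\begin{array}{ll}
A_2\,\mathcal C\ge\chi^-\,\E\tau&\text{for every rule},\\[2pt]
\mathcal C\le A_2\,\chi^+\,\E\tau&\text{for the rule that uses }a_{j_n}\text{ in cycle }n .
\end{array}
\end{equation}

By (\ref{Em}), $\sum_{l<n}R_l+b^-(j_n)-n\chi^-$ is a submartingale up to $\tau$.
Hence
\[
\mathcal C\ge\chi^-\E\tau-\osc b^- .
\]
By $(*)$, with probability at least $p_1$ the labels reach a maximum point of $b^-$
while staying within $2q$ of $j_0$. From there, run until they reach a fixed
minimum point of $b^-$ or move by more than $2q$. This second stage ends no later
than $\tau$. By $(*)$, it lowers $b^-$ by at least $p_1\osc b^-$ in expectation.
Since $\chi^-\ge0$, its expected cost is at least $p_1\osc b^-$. All costs are
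nonnegative, so $\mathcal C\ge p_1^2\osc b^-$. This gives the first inequality.

For the second rule, (\ref{Ep}) shows that $\sum_{l<n}R_l+b^+(j_n)-n\chi^+$ is a
supermartingale up to $\tau$. Hence
\[
\mathcal C\le\chi^+\E\tau+\osc b^+ .
\]
Use the same two stages, now going first to a minimum point of $b^+$ and then to a
maximum point. Since $R_n\ge0$, the expected length of the second stage, multiplied
by $\chi^+$, is at least $p_1\osc b^+$. Thus $\chi^+\E\tau\ge p_1^2\osc b^+$, which
completes (\ref{win}).

\medskip\noindent\underline{Part 5. Conclusion.}
Keep $q$ fixed. At the end of each window, choose a new label and start a new
window. Sum (\ref{win}) over the windows that start before cycle $n$. As
$n\to\infty$, the expected cost of the first $n$ cycles is at least
$n\chi^-/A_2-O(1)$ for every rule, and at most $nA_2\chi^++O(1)$ for one rule. These
bounds are uniform in the starting point and the rule.

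Start the chain at any $y\in Y$, and let $N_n$ be the number of steps up to the end
of the $n$-th cycle. By (\ref{regen}), the time of the first regeneration obeys the
same moment bound as $\nu$. So $N_n\ge n$ and $\E e^{\beta N_n}\le2^{n+1}$. Since
$h\ge0$, the first fact gives $\overline w\le A_2\chi^+$.

Choose an integer $L$ with $e^{\beta L}\ge2$. The second fact gives
$\E(N_n-Ln)^+\le2/\beta$. An optimal Markov strategy for $W_{Ln}$, continued by a
constant control, defines a rule. Therefore $W_{Ln}(y)\ge n\chi^-/A_2-O(1)$, and
$\chi^-\le LA_2\underline w$.

Combining these bounds with (\ref{chi}) and letting $q\to\infty$, we get
$\overline w\le LA_1A_2^2\,\underline w$.
\end{proof}

\subsection{Step 6: Proof of Theorem \ref{T1}}

\begin{proof}
We return to the chain on $\M\times\K$ and fix $\varepsilon>0$. For $\bar x\in C$,
the set $\{\ell(\bar x):\ell\in\LL\}$ is compact, invariant, and contains $\bar x$. By
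nonexpansivity, its $\eta$-neighborhoods in $\K$ are invariant too. Proposition
\ref{Pconst} and compactness give finitely many invariant, relatively open sets
$O_i$ covering $C$, integers $n_i$ and numbers $w_i$ such that
\[
|W_{n_i}/n_i-w_i|\le\varepsilon\quad\text{on }\M\times O_i .
\]
Iterating $\cT^{n_i}$ gives $|W_n/n-w_i|\le\varepsilon+O(1/n)$ on $\M\times O_i$.

Let $O=\bigcup_iO_i$ and let $\tau$ be the entrance time of the chain in
$\M\times O$. Since $e(\K)=C$, some schedule, and all schedules close to it, map $\K$
into $O$. From any mode, free steps reach $\gamma_0$ and then follow one of these
schedules with probability bounded below. So $\tau$ has geometric tails, uniformly
in the strategy and the initial state. Fix $k$ with $\PP(\tau>k)\le\varepsilon$.

Let $\cT_0$ be the operator $\cT$ with zero cost. It is positively homogeneous, and
\[
|W_n-\cT_0^kW_{n-k}|\le kh_{\max},\qquad
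|\cT_0^k\varphi-\cT_0^k\varphi'|\le\sup_{\M\times O}|\varphi-\varphi'|
+\varepsilon\,(\varphi-\varphi')_{\max}.
\]
It follows that
\[
\limsup_{n,n'\to\infty}\,(W_n/n-W_{n'}/n')_{\max}\le2\varepsilon(1+h_{\max}).
\]
As $\varepsilon$ is arbitrary, $W_n/n$ converges uniformly to a continuous function
$w$. This function satisfies $\cT_0w=w$, and $|w-w_i|\le\varepsilon$ on
$\M\times O_i$. Set
\[
v^*(\gamma,x)=\int_0^\infty w(\gamma,\Phi^\gamma_tx)\,\Lambda e^{-\Lambda t}dt .
\]
By (\ref{disc}), $J_T\ge v^*-o(1)$, uniformly in the control and the initial
condition.

It remains to construct the feedback. By (\ref{corr}), there are continuous
functions $\psi_i$ with $\cT\psi_i\le\psi_i+w_i+\varepsilon$ on $\M\times O_i$. For
$y\in\M\times O$, let $i(y)$ be the least $i$ with $y\in\M\times O_i$, and use a Borel
minimizer in $\cT\psi_{i(y)}(y)$. Elsewhere, use a Borel minimizer in $\cT_0w(y)$.

Then $w(Z_{n\wedge\tau})$ is a martingale. For $n\ge\tau$, the state $Z_n$ stays in
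$\M\times O_{i(Z_\tau)}$, so
\[
w_{i(Z_n)}\le w(Z_n)+\varepsilon\le w(Z_\tau)+3\varepsilon .
\]
The index $i(Z_n)$ is nonincreasing. Hence the terms $\psi_i$ telescope, with total
error at most $\sum_i\osc\psi_i$. Since $\E\tau$ is bounded,
\[
\E\sum_{l<n}h(Z_l,u_l)\le n\bigl(\E w(Z_0)+4\varepsilon\bigr)+O(1).
\]
By (\ref{disc}), this feedback satisfies $J_T\le v^*+4\varepsilon+o(1)$ uniformly.
This proves the assertions on $V_T$ and on feedbacks. The assertion on $v^\delta$
follows from (\ref{abel}).
\end{proof}

\section{Proof of the Second Main Result (Theorem \ref{T2})}\label{S6}

We first show that two invariant laws on a minimal torus force divergence. We then
construct such laws in dimensions four and six.

\subsection{Step 1: Two Invariant Laws Force Divergence}

Use angles $\vartheta\in(\R/2\pi\Z)^n$ on $\Sigma_n$. Call a probability measure $\mu$
on $\Sigma_n$ \emph{balanced} for $(\omega,b)$ if
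\begin{equation}\label{bal}
\int(\omega\cdot\nabla\varphi-2b\varphi)\,d\mu=0\quad\text{for all smooth }\varphi .
\end{equation}
The generator $\mathcal L$ of (\ref{tel}) on $\M\times\Sigma_n$ is a bounded
perturbation of a generator of translations, so smooth functions form a core. If
$\varphi=\phi(+,\cdot)-\phi(-,\cdot)$, then
\[
\mathcal L\phi(+,\cdot)+\mathcal L\phi(-,\cdot)=\omega\cdot\nabla\varphi-2b\varphi .
\]
Thus the product of a balanced measure with the uniform law on $\M$ is invariant.

\begin{lemma}\label{LBaire}
Suppose that the coordinates of $\omega$ are rationally independent and that $\mu$
is balanced. Let $h=h(x)$ be continuous. On a residual subset of
$\M\times\Sigma_n$,
\[
\liminf_{T\to\infty}V_T\le\int h\,d\mu\le\limsup_{T\to\infty}V_T,
\]
and the same holds for $v^\delta$.
\end{lemma}

\begin{proof}
Some ergodic invariant law gives $h$ a mean $a\ge\int h\,d\mu$. This law has full
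support, because every nonempty open set is reached from every point with positive
probability. By Birkhoff's theorem and dominated convergence, $V_T\to a$ and
$v^\delta\to a$ on a dense set. So for each $j\ge1$ the open set
$\bigcup_{T>j}\{V_T>a-1/j\}$ is dense. By Baire's theorem, $\limsup_TV_T\ge a$ on a
residual set. The other three inequalities are proved in the same way.
\end{proof}

\subsection{Step 2: H\"older Rates in Dimension Four}

As in \cite{Br,Ch}, we construct invariant laws carried by single orbits.

\medskip
\begin{proof}[Proof of Theorem \ref{T2}(a)]
Let $\alpha=(\sqrt5-1)/2$ and $\omega=(\alpha,1)$. Put $k_0=(0,1)$, $k_1=(1,0)$ and
$k_{n+2}=k_n-k_{n+1}$. By induction, $k_n\cdot\omega=\alpha^n$ and
$|k_n|\le\alpha^{-n}$. Define
\[
b(\vartheta)=2\sum_{n\ge1}n\alpha^n\sin(2k_n\cdot\vartheta).
\]
Since $\sum_nn\alpha^{n(1-\eta)}<\infty$ for $\eta<1$, this function is H\"older of
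every exponent $\eta<1$. Extend it to $\K$ using a smooth cut-off in
$(|z_1|,|z_2|)$, and take $\lambda_0=1+\max|b|$. Let
\[
B(s)=2\int_0^sb(t\omega)\,dt=2\sum_{n\ge1}n\bigl(1-\cos(2\alpha^ns)\bigr).
\]
For $|s|>1$, choose $n$ with $\alpha<\alpha^n|s|\le1$. Then $\cos(2\alpha^ns)\le1/2$,
so $B(s)\ge n\ge2\log|s|$. Hence $e^{-B}$ is integrable and vanishes at infinity.
By integration by parts, the normalized image of $e^{-B(s)}ds$ under
$s\mapsto s\omega$ is balanced.

Translation by $(\pi,0)$ preserves $b$ and moves the orbit $\R\omega$ to a disjoint
orbit. It gives a second balanced measure. Some polynomial $h$ has different means
under the two measures. Apply Lemma \ref{LBaire} to both.
\end{proof}

\subsection{Step 3: Analytic Rates in Dimension Six}

The construction is a continuous-time form of Czudek's \cite[Section 5.2]{Cz}, in
the style of Anosov and Katok \cite{AK}.

\medskip
\begin{proof}[Proof of Theorem \ref{T2}(b)]
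Put $t^+=0$ and $t^-=\pi$. We construct primitive vectors $k_n\in\Z^3$, nonzero
vectors $\omega_n\perp k_n$ and trigonometric polynomials $B_n$. Let $\mu_n^\pm$ be
the probability measure proportional to $e^{-B_n}$ times the Haar measure of the
two-dimensional torus $\{k_n\cdot\vartheta=t^\pm\}$. We require
\begin{equation}\label{ind}
\pm\int\cos\vartheta_1\,d\mu_n^\pm>1-\varepsilon .
\end{equation}
Set $b_n=\frac12\omega_n\cdot\nabla B_n$. Since $\omega_n$ is tangent to these tori,
both measures are balanced for $(\omega_n,b_n)$.

Start with $k_0=(1,0,0)$, $\omega_0=(0,1,0)$ and $B_0=0$. Given stage $n$, choose a
primitive vector $v\in\Z^3\cap k_n^\perp$ of large norm, with direction close to
that of $\omega_n$. Let $\omega_{n+1}=|\omega_n|v/|v|$. Complete $k_n$ to a basis
$(k_n,k_{n+1})$ of $\Z^3\cap v^\perp$; this pair extends to a basis of $\Z^3$.

The set $\{k_n\cdot\vartheta=k_{n+1}\cdot\vartheta=t^\pm\}$ is a circle of direction
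$v$. For each fixed $l\in\Z^3\setminus\Z k_n$, we have $l\cdot v\ne0$ once $|v|$ is
large. Comparing Fourier coefficients, the Haar measure of this circle tends weakly
to that of $\{k_n\cdot\vartheta=t^\pm\}$ as $|v|\to\infty$. So for large $|v|$,
(\ref{ind}) also holds for the probability measures with weight $e^{-B_n}$ on the
two circles. Fix such a $v$ and put
\[
B_{n+1}=B_n+M_n\bigl(1-\cos((k_n-k_{n+1})\cdot\vartheta)\bigr).
\]
As $M_n\to\infty$, the measures $\mu_{n+1}^\pm$ tend to these weighted measures on the
circles. A large $M_n$ therefore gives (\ref{ind}) at stage $n+1$.

The added term is constant in the direction $\omega_{n+1}$. Hence
\[
b_{n+1}-b_n=\tfrac12(\omega_{n+1}-\omega_n)\cdot\nabla B_n ,
\]
which does not involve $M_n$. Before choosing $v$, extend the components of
$\nabla B_n$ to real polynomials on $\R^6$. Take
$|\omega_{n+1}-\omega_n|\le2^{-n}$ so small that the resulting extension of
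$b_{n+1}-b_n$ has modulus at most $2^{-n-1}\varepsilon$ on the ball of radius $n+2$
in $\mathbb C^6$. Then $\omega_n\to\omega$, and $b_n$ converges to an entire function
$b$, real on $\R^6$, with $|b|\le\varepsilon$ on $\K$.

At stage $n$ we may also require $l\cdot v\ne0$ for all $l\in\Z^3\setminus\Z k_n$
with $|l|\le n+1$. This forces $|k_{n+1}|>n+1$. Consequently
$l\cdot\omega_{n+1}\ne0$ whenever $0<|l|\le n$. Choose the later increments small
enough that these finitely many inequalities persist in the limit. The coordinates
of $\omega$ are then rationally independent.

Let $\mu^\pm$ be weak limit points of $\mu_n^\pm$. By (\ref{bal}), they are balanced
for $(\omega,b)$. By (\ref{ind}), $\pm\int h\,d\mu^\pm\ge1-\varepsilon$. Lemma
\ref{LBaire} completes the proof.
\end{proof}

\section{Appendix}

We prove the two facts used in Part 3 of the proof of Proposition \ref{PHar}. Both
use that the steps $J_*$ and $J_*+1$ lead from any class of $\Z/q\Z$ to any other in
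fewer than $q$ moves. The first fact is standard.

\begin{lemma}\label{LA}
Consider a control problem on $\Z/q\Z$ with arbitrary action sets and bounded
nonnegative costs. Suppose that each action moves $i$ to each of $i+J_*$ and
$i+J_*+1$ with probability at least $p$. Then the average cost equations
(\ref{Em}), for minimization, and (\ref{Ep}), for maximization, have solutions with
$\chi^\pm\ge0$.
\end{lemma}

\begin{proof}
Under every policy, each state is hit in mean time at most $qp^{-q}$. So the value
$U_s$ with discount factor $s<1$ has oscillation bounded independently of $s$. Along
a sequence $s\to1$, both $U_s-U_s(0)$ and $(1-s)U_s(0)\ge0$ converge. Pass to the
limit in the discounted dynamic programming equation.
\end{proof}

The second fact rests on the Markov chain tree theorem
\cite[Chapter 6, Lemma 3.1]{FW}. For an irreducible finite chain, let each state
$l\ne i$ independently draw a successor, and let $\Theta_i$ be the probability that
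following successors leads from every state to $i$. The theorem states that the
invariant law is proportional to $(\Theta_i)_i$. Formulas of this kind are a known way
to handle relative perturbations of transition probabilities; see Solan \cite{So}.
Here the likelihood ratios are unbounded, so we combine the formula with H\"older's
inequality.

\begin{lemma}\label{LB}
For $i\in\Z/q\Z$, let $\PP_i^+$ and $\PP_i^-$ be laws satisfying (\ref{C1}), each with
density at most $\exp(c\nu/q)$ with respect to the other. If $q>c/\beta>0$, the
invariant laws of the two chains $i\to i+J$ satisfy
$\pi^+\le(2/p)^{2c/\beta}\pi^-$.
\end{lemma}

\begin{proof}
There is a tree directed towards $i$ that uses only the steps $J_*$ and $J_*+1$.
Thus $\Theta_i^\pm\ge p^q$. Let $\eta=c/(\beta q)<1$, and let $F$ be the density of
$\bigotimes_{l\ne i}\PP_l^+$ with respect to $\bigotimes_{l\ne i}\PP_l^-$. By
(\ref{C1}), $\E^-F^{1/\eta}\le2^q$. H\"older's inequality gives
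\[
\Theta_i^+\le2^{q\eta}(\Theta_i^-)^{1-\eta}\le(2/p)^{c/\beta}\,\Theta_i^- .
\]
The same bound holds with the signs exchanged. Normalizing gives the result.
\end{proof}

\end{document}
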